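# An age-weighted interior point constraint generation method for semi-infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logarithmic barrier constraint generation for a semi-infinite linear program (SILP) with a normalized objective. The feasible region lies in the unit cube of $\mathbb R^m$ and contains a ball of radius $\delta$, and an oracle returns up to $p$ violated constraints per call. Oskoorouchi, Ghaffari and Terlaky bound the number of constraints generated for an $\varepsilon$-solution by $O(m^2p^2\delta^{-2}e^{3\sqrt m/\varepsilon})$. We modify their method so that constraints are weighted by age and the target duality gap is reduced only at feasible iterates. For $0<\varepsilon\le1$, the modified method generates $O(pm^4\log\frac{m}{\varepsilon\delta})$ constraints.

No constraint is dropped or relaxed, and the weights depend only on how many constraints each call has returned. With a floor on the weights, the total number of Newton steps is also polynomial, however deep the constraints are. An example shows that the exponent 4 is exact for this algorithm. Methods that use other centers, such as the volumetric center, have a better dependence on $m$.

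**Keywords:** Semi-infinite programming, constraint generation, weighted central path, deep cuts, polynomial complexity.

## 1 Introduction

This paper is concerned with the number of constraints that a logarithmic barrier method generates when it solves

$$v^*=\max\{b^Ty:\ a_\omega^Ty\le c_\omega,\ \omega\in\Omega\},\tag{1}$$

where $y\in\mathbb R^m$ and $\Omega$ may be infinite. We suppose that $\|b\|\le1$, and that the feasible region $\mathcal F_\Omega$ lies in $[0,1]^m$ and contains a ball of radius $\delta$. An *$\varepsilon$-solution* is a point $y\in\mathcal F_\Omega$ with $b^Ty\ge v^*-\varepsilon$. Throughout, $0<\varepsilon\le1$, $\log$ is the natural logarithm, and

$$L=\log\frac{m}{\varepsilon\delta}.$$

A constraint generation method maintains a relaxation with finitely many constraints, called the dual problem,

$$\max\{b^Ty:\ A^Ty\le c\},\tag{2}$$

together with its primal

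$$\min\{c^Tx:\ Ax=b,\ x\ge0\}.\tag{3}$$

It computes a point near the central path, obtains up to $p$ constraints of (1) that this point violates, adds them to (2), and recenters.

Luo, Roos and Terlaky [10] analyzed such a method with one constraint per iteration, relaxed so that the current point stays feasible. The closest work to ours is that of Oskoorouchi, Ghaffari and Terlaky [17], who add several constraints at once and leave their right hand sides unchanged. For $p\le m$, their main result (Theorem 16) bounds the number of generated constraints by

$$O\Big(\frac{m^2p^2}{\delta^2}e^{3\sqrt m/\varepsilon}\Big).\tag{4}$$

They also bound the cost of recentering by $O(p\log(p+1))$ Newton steps when the constraints are only moderately deep.

The related cutting plane methods fall into three groups; see also the survey [11].

- Analytic center methods that retain all cuts have bounds polynomial in the reciprocal of the accuracy [3, 4, 5, 14, 21]. A typical bound for feasibility is $m^2p^2/\delta^2$, up to logarithms.
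- Atkinson and Vaidya [1] and Mitchell and Ramaswamy [12] obtain $O(mL^2)$ oracle calls with the logarithmic barrier. Their methods relax new constraints and drop old ones.
- Methods built on volumetric terms attain $O(mL)$ calls [8, 9, 16, 20], as does the method of inscribed ellipsoids [19]. Their centers are adapted to the geometry of the relaxation. In the worst case $\Omega(m\log(1/\delta))$ calls are necessary for small $\delta$, even when $b=0$ [13].

We show that polynomial complexity does not require dropping constraints, relaxing them, or weighting them by their geometry. The method differs from [17] in two main respects. First, constraint $i$ has its own barrier parameter $\tau w_i$, where $\sum_iw_i=1$. Whenever constraints are added, a fixed small fraction of the weight passes to them from the older ones. Second, the target gap $\tau$ is reduced only when the oracle accepts the current point, as is customary in barrier cutting plane methods [10, 12].

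We prove two complexity results. For every $p\ge1$, the algorithm finds an $\varepsilon$-solution with $O(m^4L)$ oracle calls, and so generates

$$O\Big(pm^4\log\frac{m}{\varepsilon\delta}\Big)\tag{5}$$

constraints. When the weights are given a floor, it takes $O(pm^5L^2\log^2(2pmL))$ Newton steps in total, in exact arithmetic and with no condition on the depth of the constraints.

Compared with (4), the dependence on $1/\varepsilon$ falls from exponential to logarithmic, that on $1/\delta$ from quadratic to logarithmic, and that on $p$ from quadratic to linear. To our knowledge, (5) is the first bound polynomial in $m$, $p$ and $L$ for a logarithmic barrier method that retains every cut of an arbitrary oracle at full depth and uses weights independent of the constraint data. For fixed $m$ the number of calls is $O(L)$, against $O(L^2)$ in [1, 12]. The bound does not reach the $O(mL)$ calls of the third group.

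Section 2 collects the technical lemmas and Section 3 states the algorithm. Section 4 counts Newton steps and Section 5 proves (5). Section 6 gives an instance on which the analysis is tight up to powers of $\log m$.

## 2 Preliminaries

Every relaxation (2) below includes the $2m$ constraints of the unit cube and has nonempty interior. The columns $a_1,\dots,a_n$ of $A$ are nonzero, and the slacks are $s_i(y)=c_i-a_i^Ty$. We call $x$ strictly feasible if $Ax=b$ and $x>0$, and $y$ strictly feasible if $s(y)>0$.

For $\tau>0$ and weights $w>0$ with $\sum_iw_i=1$, define

$$\varphi_p(x)=\frac{c^Tx}{\tau}-1-\sum_iw_i\log\frac{x_i}{\tau w_i},\qquad
\varphi_d(y)=\frac{b^Ty}{\tau}+\sum_iw_i\log s_i(y).$$

Put $r_i=x_is_i(y)/(\tau w_i)$. A strictly feasible pair satisfies

$$\varphi_p(x)-\varphi_d(y)=\sum_iw_i(r_i-1-\log r_i)\ge0.\tag{6}$$

The function $\varphi_d$ has a unique maximizer $z$. By its optimality condition, $x_i=\tau w_i/s_i(z)$ is primal feasible. This pair has all $r_i=1$, so $\min\varphi_p=\max\varphi_d$. It is the weighted center; see [18] for background.

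Fix

$$\eta=10^{-8}m^{-3},\qquad \underline w=\min\{\eta,w_1,\dots,w_n\}.$$

An *approximate center* is a strictly feasible pair $(x,y)$ with

$$\sum_iw_i(r_i-1)^2\le\underline w/16.\tag{7}$$

**Lemma 1** *An approximate center satisfies $\frac34\le r_i\le\frac54$ for all $i$, and*

$$c^Tx-b^Ty\le\tfrac54\tau,\qquad b^Ty\ge v^*-\tfrac54\tau,\qquad \varphi_d(y)\ge\max\varphi_d-\eta/16.$$

**Proof.** The bounds on $r_i$ follow from (7) and $w_i\ge\underline w$. Next, $c^Tx-b^Ty=\tau\sum_iw_ir_i$, and $c^Tx\ge v^*$ by weak duality. The last claim follows from (6), (7) and the inequality $r-1-\log r\le(r-1)^2$ for $r\ge\frac12$. ■

**Lemma 2** *Let $x$ be strictly feasible, and let $y\in\mathbb R^m$ minimize the left side of (7). Either $(x,y)$ is an approximate center, or a damped Newton step keeps $x$ strictly feasible and reduces $\varphi_p$ by at least $\underline w/40$.*

**Proof.** Since $w_i/\underline w\ge1$, the function $\varphi_p/\underline w$ is standard self-concordant on $\{x>0:Ax=b\}$. Its Newton decrement $\lambda$ satisfies

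$$\lambda^2=\frac1{\underline w}\min_y\sum_iw_i\Big(\frac{x_is_i(y)}{\tau w_i}-1\Big)^2.$$

If $\lambda\le\frac14$, then (7) holds, and $r_i\ge\frac34$ gives $s(y)>0$.

Otherwise we use [15, Theorem 4.1.12]: for a standard self-concordant function with positive definite Hessian, the Newton step multiplied by $1/(1+\lambda)$ stays in the domain and reduces the function by at least $\lambda-\log(1+\lambda)$. For $\lambda>\frac14$ this exceeds $\frac1{40}$. ■

We also need a scale for a slack on a convex body $Q\subset\mathbb R^m$. For $a\ne0$ let

$$u(Q,a)=\max_Qa^Ty-\min_Qa^Ty,\qquad
\beta(Q,a)=\frac{\|a\|\operatorname{vol}Q}{\max_t\operatorname{vol}_{m-1}(Q\cap\{a^Ty=t\})}.$$

If $Y$ is uniformly distributed on $Q$, then $1/\beta(Q,a)$ is the maximum of the density of $a^TY$. For a slack $s$ with normal $a$ that is nonnegative on $Q$, let

$$\nu(Q,s)=\min_Qs+\beta(Q,a).$$

**Lemma 3** *With this notation:*

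1. *$u(Q,a)\le m\beta(Q,a)$, and hence $s\le m\nu(Q,s)$ on $Q$.*
2. *$\mathbb E\log s(Y)\ge\log\nu(Q,s)-1$.*
3. *If $Q'\subseteq Q$ is a convex body and $\Delta=\log(\operatorname{vol}Q/\operatorname{vol}Q')$, then $\beta(Q',a)\ge e^{-\Delta}\beta(Q,a)$ and $\nu(Q',s)\ge e^{-\Delta}\nu(Q,s)$.*

**Proof.** Take a largest section, of measure $S$. Form the two cones over it whose apexes maximize and minimize $a^Ty$ on $Q$. They lie in $Q$, have disjoint interiors, and have total volume $S\,u(Q,a)/(m\|a\|)$. This proves part 1.

The nonnegative variable $s(Y)-\min_Qs$ has density at most $1/\beta$. It therefore stochastically dominates $\beta T$, where $T$ is uniform on $[0,1]$. Since $\min_Qs+\beta T\ge\nu T$ and $\mathbb E\log T=-1$, part 2 follows.

Passing to $Q'$ enlarges no section and does not lower the minimum of $s$, which gives part 3. ■

## 3 Constraint generation algorithm

The results rest on three assumptions.

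**Assumption 1** *Given $y$, an oracle either confirms that $y\in\mathcal F_\Omega$ or returns between $1$ and $p$ constraints of (1) violated by $y$.*

**Assumption 2** *$\mathcal F_\Omega$ contains a Euclidean ball of radius $\delta>0$.*

**Assumption 3** *$\mathcal F_\Omega\subseteq[0,1]^m$ and $\|b\|\le1$.*

The oracle may choose the violated constraints in any way, and the algorithm does not need to know $\delta$. Since $\delta\le\frac12$, we have $L\ge\log(2m)$.

Fix a parameter

$$0\le\alpha\le\bar\alpha:=\frac1{9+\log m}.$$

Suppose that the oracle returns $q$ constraints $\bar A^Ty\le\bar c$, indexed by a set $J$. A superscript $+$ marks updated quantities, so $n^+=n+q$. Extend $w$ by zeros on $J$ and set

$$w^+=(1-\eta)w+\eta\pi,\qquad
\pi_i=\frac{\alpha}{n^+}+\begin{cases}(1-\alpha)/q,&i\in J,\\0,&i\notin J.\end{cases}\tag{8}$$

The new weights are positive and sum to one.

When $\alpha=0$, no weight is ever revised apart from normalization: the $k$th batch simply enters with total weight $\eta(1-\eta)^{-k}$. The uniform term in (8) is borrowed from the fixed-share update of Herbster and Warmuth [7]. For $\alpha>0$ it puts a floor under the weights of old constraints.

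**Lemma 4** *If the initial weights are equal, then (8) maintains $w_i\ge\min\{\alpha/n,\ \eta/(2p)\}$ for all $i$.*

**Proof.** The claim holds initially. A new weight is at least $\eta(1-\alpha)/q\ge\eta/(2p)$. An old weight becomes a convex combination of $w_i$ and $\alpha/n^+$, and both satisfy the bound with $n^+$ in place of $n$. ■

We recover feasibility in the primal space, along the direction used in [5, 17] but with an explicit step. Let $X=\operatorname{diag}(x)$, $G=AX^2A^T$ and $\|a\|_*=(a^TG^{-1}a)^{1/2}$. Define

$$t_j=\frac{\eta}{q\|a_j\|_*}\ \ (j\in J),\qquad \xi=-XA^TG^{-1}\bar At,\qquad x^+=(x+X\xi;\ t).\tag{9}$$

A violated constraint has $a_j\neq0$ because $\mathcal F_\Omega$ is nonempty, so $t$ is well defined.

**Lemma 5** *If $x$ is strictly feasible, then $\|\xi\|\le\eta$ and $x^+$ is strictly feasible for the enlarged primal problem.*

**Proof.** We have $AX\xi=-\bar At$ and $\|\xi\|=\|\bar At\|_*\le\sum_{j\in J}t_j\|a_j\|_*=\eta<1$. ■

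**Algorithm 1** *Start with the constraints $y_i\le1$ and $-y_i\le0$, each of weight $1/(2m)$, and with $\tau=\sqrt m$. Set their primal variables to $\tau/m+\max\{b_i,0\}$ and $\tau/m+\max\{-b_i,0\}$, respectively.*

**Step 1.** *Take damped Newton steps from $x$, as in Lemma 2, until an approximate center $(x,y)$ is obtained.*

**Step 2.** *Call the oracle at $y$. If $y\in\mathcal F_\Omega$ and $2\tau\le\varepsilon$, return $y$.*

**Step 3 (reduction).** *If $y\in\mathcal F_\Omega$ and $2\tau>\varepsilon$, halve $\tau$ and go to Step 1.*

**Step 4 (cutting iteration).** *Otherwise add all returned constraints to (2) unchanged, update $w$ by (8) and $x$ by (9), and go to Step 1.*

Step 1 is finite because $\varphi_p$ is bounded below. By Lemma 1, a returned point is an $\varepsilon$-solution. At all times $\tau>\varepsilon/4$, so the number $H$ of reductions satisfies

$$H\le\log_2(4\sqrt m/\varepsilon)\le3L.\tag{10}$$

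## 4 Complexity of recovering the weighted center

This section bounds the Newton steps in terms of the number of cutting iterations. A single very deep constraint may be expensive to absorb. In the spirit of [4], we therefore charge the steps to a potential over the whole run.

The following objects are used only in the analysis:

$$g(y)=\frac{b^Ty-v^*}{\tau},\qquad Q=\{y:\ A^Ty\le c,\ g(y)\ge-2\}.$$

Reductions and cutting iterations both give $Q^+\subseteq Q$. For either kind of iteration write

$$\Delta=\log(\operatorname{vol}Q/\operatorname{vol}Q^+)\ge0.$$

By Lemma 1, $Q$ contains the dual point of every approximate center, including the exact one.

**Lemma 6** *At all times $\operatorname{vol}Q\ge e^{-mL}$, and $-2\le g\le3$ on $Q$. The sum of $\Delta$ over all iterations is at most $mL$.*

**Proof.** The objective varies by at most $\sqrt m$ on the cube. Let $y^*$ solve (1) and put $\lambda=\varepsilon/(2\sqrt m)$. The set $y^*+\lambda(\mathcal F_\Omega-y^*)$ is feasible, and on it $b^Ty\ge v^*-\varepsilon/2\ge v^*-2\tau$. Hence it lies in $Q$. Since $\mathcal F_\Omega$ contains a cube of side $2\delta/\sqrt m$, we get $\operatorname{vol}Q\ge(\varepsilon\delta/m)^m=e^{-mL}$. Initially $Q$ is the unit cube, so the bound on $\sum\Delta$ follows.

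Before the first reduction, $g\le1$ on the cube. Afterwards, consider the pair $(x,y)$ at the latest reduction. It has $y\in\mathcal F_\Omega$ and gap at most $\frac54(2\tau)$, so $c^Tx\le v^*+\frac52\tau$. By weak duality, $g\le\frac52$ on that relaxation, and therefore on the current one. ■

Write $\nu_i=\nu(Q,s_i)$ for the current $Q$. When constraint $j$ is generated, put $u_j=u(Q,a_j)$, with $Q$ taken just before its batch is added. The number $u_j$ is never updated. For the constraints of the cube put $u_i=1$.

**Lemma 7** *Suppose the constraints in $J$ are generated at $y$. For $j\in J$ and $y'\in Q^+$,*

$$0\le s_j(y')\le|a_j^T(y'-y)|\le u_j,\qquad \nu_j^+\ge e^{-\Delta}u_j/m.$$

*Consequently $0\le s_i\le u_i$ on $Q$ for every current constraint, at all times.*

**Proof.** The first chain holds because $s_j(y)<0$ and $y,y'\in Q$. By Lemma 3,

$$\nu_j^+\ge\beta(Q^+,a_j)\ge e^{-\Delta}\beta(Q,a_j)\ge e^{-\Delta}u_j/m.$$

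The last claim holds because $Q$ only shrinks. ■

Subtracting the constant $v^*/\tau+\sum_iw_i\log\nu_i$ from $\varphi_d$ and $\varphi_p$ gives

$$\Phi(y)=g(y)+\sum_iw_i\log\frac{s_i(y)}{\nu_i},\qquad
U(x)=\frac{c^Tx-v^*}{\tau}-1+\sum_iw_i\log\frac{w_i}{\zeta_i},$$

where $\zeta_i=x_i\nu_i/\tau$. Let $\Psi=\max\Phi=\min U$.

**Lemma 8** *At all times $-3\le\Psi\le3+\log m$.*

**Proof.** Average $\Phi$ over $Q$. Lemma 6 and part 2 of Lemma 3 give $\Psi\ge-2-1$. The maximizer of $\Phi$ lies in $Q$, so Lemma 6 and part 1 of Lemma 3 give the upper bound. ■

**Lemma 9** *A reduction gives $U^+(x)\le U(x)+\Delta+1$. A cutting iteration gives*

$$U^+(x^+)\le U(x)+\Delta+\eta\Big(9+\log\frac{pm}{\eta\underline w}\Big).$$

**Proof.** In a reduction $y\in\mathcal F_\Omega$, so $c^Tx-v^*\le\frac54\tau$. By part 3 of Lemma 3,

$$U^+(x)\le U(x)+\frac{c^Tx-v^*}{\tau}-\log2+\Delta\le U(x)+\Delta+1.$$

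Now consider a cutting iteration. Since $s_j(y)<0$ for $j\in J$, Lemmas 1 and 5 give

$$(c^+)^Tx^+=b^Ty+\sum_is_i(y)x_i^+\le b^Ty+(1+\eta)(c^Tx-b^Ty)\le c^Tx+\tfrac54\eta\tau.\tag{11}$$

We next show that

$$\zeta_i^+\ge e^{-\Delta}\frac{\eta\underline w}{pm}\quad\text{for all }i.\tag{12}$$

For an old constraint, $\zeta_i^+\ge(1-\eta)e^{-\Delta}\zeta_i$ and $\zeta_i=r_iw_i\nu_i/s_i(y)\ge3\underline w/(4m)$, so (12) holds.

For the new constraints, take any $h$ with $h^TGh\le(\tau\underline w/2)^2$. For every old $i$,

$$|x_ia_i^Th|\le\tau w_i/2<x_is_i(y).$$

Summing the first inequality and using $Ax=b$ gives $|b^Th|\le\tau/2$. Thus $y+h\in Q$. The width of this ellipsoid along $a_j$ yields $u_j\ge\tau\underline w\|a_j\|_*$. With (9) and Lemma 7, this proves (12) for $j\in J$.

Put $S=\sum_iw_i\log(w_i/\zeta_i)$. By (8), the convexity of $t\log t$, and the bound $\pi_i\le1$,

$$\begin{aligned}
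S^+&\le(1-\eta)\sum_{i\notin J}w_i\log\frac{w_i}{\zeta_i^+}+\eta\sum_i\pi_i\log\frac{\pi_i}{\zeta_i^+}\\
&\le(1-\eta)\big(S+\Delta-\log(1-\eta)\big)+\eta\Big(\Delta+\log\frac{pm}{\eta\underline w}\Big),
\end{aligned}$$

where $0\log0=0$. We have $-(1-\eta)\log(1-\eta)\le\eta$. Also, by Lemmas 1, 6 and 8,

$$S=U(x)+1-\frac{c^Tx-v^*}{\tau}\ge-3+1-\frac{17}4=-\frac{25}4.$$

Combining these estimates with (11) proves the claim, because $\frac54+1+\frac{25}4<9$. ■

**Theorem 10** *Under Assumptions 1–3, consider an initial part of a run that contains $N$ cutting iterations and throughout which $\underline w\ge w_*>0$. The number of Newton steps in it is at most*

$$\frac{40}{w_*}\Big[4+3L+mL+\eta N\Big(9+\log\frac{pm}{\eta w_*}\Big)\Big].$$

**Proof.** Initially $\nu_i=1$ and $\zeta_i\ge1/m\ge w_i$. Moreover $c^Tx=\tau+\max_{[0,1]^m}b^Ty\le v^*+2\tau$. So $U\le1$ at the start, and $U\ge-3$ at all times.

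Every Newton step reduces $U$ by at least $w_*/40$. The total increase of $U$ in the other steps is bounded by Lemma 9, Lemma 6 and (10). ■

## 5 Complexity analysis and convergence

It remains to bound the number of cutting iterations. We show that $\Psi$ falls by a multiple of $\eta$ in each of them, unless the volume of $Q$ falls or the determinant of

$$M=\sum_iw_i\frac{a_ia_i^T}{u_i^2}$$

rises. This matrix is positive definite, equals $I/m$ initially, and is unchanged by reductions.

Controlling new slacks through a determinant goes back to [3, 14, 21], and the same device appears in online learning [6]. Averaging a logarithmic objective over a convex body, as in Lemma 8, is akin to the argument for universal portfolios [2].

**Lemma 11** *At all times $\log\det M-\log\det(I/m)\le4mL$.*

**Proof.** By Lemma 7, $(y-y')^TM(y-y')\le1$ for all $y,y'\in Q$. The unit ball has volume at most $2^m$, so

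$$e^{-mL}\le\operatorname{vol}Q\le2^m(\det M)^{-1/2}.$$

The quantity in the lemma is therefore at most $2mL+m\log(4m)\le4mL$. ■

**Lemma 12** *A reduction gives $\Psi^+\le\Psi+\Delta+\frac32$. A cutting iteration gives*

$$\Psi^+\le\Psi+\Delta-\frac32\eta+\frac{\gamma}{8m},\qquad
\gamma=\log\frac{\det M^+}{\det M}-m\log(1-\eta).$$

**Proof.** Let $z\in Q^+\subseteq Q$ maximize $\Phi^+$. In a reduction $g^+=2g$, so $g^+(z)-g(z)=g^+(z)/2\le\frac32$. Since $\nu_i^+\ge e^{-\Delta}\nu_i$, we get $\Psi^+\le\Phi(z)+\Delta+\frac32$, which proves the first claim.

Consider a cutting iteration at the point $y$. Put

$$h=z-y,\qquad V=\frac1q\sum_{j\in J}\frac{a_ja_j^T}{u_j^2},\qquad
\sigma=(h^TVh)^{1/2},\qquad \rho=\frac{h^TMh}{\eta}.$$

Since $s_j(z)>0$ for $j\in J$, Lemma 7 gives $0<\sigma\le1$ and $\rho>0$.

We first estimate the loss in the old barrier. For $s,s'\in(0,u]$,

$$2\log\frac{s+s'}2-\log s-\log s'=-\log\Big(1-\frac{(s-s')^2}{(s+s')^2}\Big)\ge\frac{(s-s')^2}{4u^2}.$$

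Apply this to the old slacks at $y$ and $z$, and sum with weights $w_i$. The result is

$$\Phi(y)+\Phi(z)\le2\Phi\Big(\frac{y+z}2\Big)-\frac{\eta\rho}4\le2\Psi-\frac{\eta\rho}4.$$

By Lemma 1, $\Phi(y)\ge\Psi-\eta/16$. Hence

$$\Phi(z)\le\Psi+\frac\eta{16}-\frac{\eta\rho}4.\tag{13}$$

Next, (8) gives the decomposition

$$\Psi^+=(1-\eta)\Big[g(z)+\sum_{i\notin J}w_i\log\frac{s_i(z)}{\nu_i^+}\Big]
+\eta\Big[g(z)+\sum_i\pi_i\log\frac{s_i(z)}{\nu_i^+}\Big].$$

The first bracket is at most $\Phi(z)+\Delta$. In the second, every logarithm is at most $\log m$ by Lemma 3. For the new constraints, Lemma 7 and the arithmetic–geometric mean inequality also give

$$\frac1q\sum_{j\in J}\log\frac{s_j(z)}{\nu_j^+}\le\log m+\Delta+\log\sigma.$$

So the second bracket is at most $3+\log m+\Delta+(1-\alpha)\log\sigma$. Using (13), $-\Psi\le3$ and $(1-\eta)/4\ge\frac15$, we obtain

$$\Psi^+\le\Psi+\Delta+\eta B,\qquad B=6+\frac1{16}+\log m+(1-\alpha)\log\sigma-\frac\rho5.\tag{14}$$

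We now bound $\sigma$ in terms of $\gamma$. By (8), $M^+\succeq(1-\eta)(M+\frac\eta2V)$. The matrix $M^{-1/2}VM^{-1/2}$ is positive semidefinite, and its largest eigenvalue is at least $h^TVh/h^TMh$. Therefore

$$\gamma\ge\log\Big(1+\frac{\sigma^2}{2\rho}\Big)\ge\frac{\sigma^2}{2\rho+\sigma^2}\ge\frac{\sigma^2}{1+2\rho}>0.$$

The function $\frac12\log(1+2\rho)-\rho/5$ is largest at $\rho=2$, where it is below $0.41$. It follows that

$$B\le\frac{13}2+\log m+\frac{1-\alpha}2\log\gamma.$$

The inequality $\log t\le t-1$ with $t=e^{17}m^2\gamma$ gives

$$\log\gamma\le e^{17}m^2\gamma-18-2\log m.$$

Since $\alpha(9+\log m)\le1$,

$$B\le\frac{13}2+\log m-(1-\alpha)(9+\log m)+\frac{e^{17}m^2\gamma}2\le-\frac32+\frac{e^{17}m^2\gamma}2.$$

Finally $e^{17}<2.5\cdot10^7$, so $\eta e^{17}m^2/2\le1/(8m)$. Substitution in (14) completes the proof. ■

Summing over the run gives the main result.

**Theorem 13** *Let Assumptions 1–3 hold, and let $p\ge1$, $0<\varepsilon\le1$ and $0\le\alpha\le\bar\alpha$. Algorithm 1 returns an $\varepsilon$-solution of (1) after at most $13mL/\eta$ cutting iterations and $3L$ reductions. It therefore makes $O(m^4L)$ oracle calls and generates*

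$$O\Big(pm^4\log\frac m{\varepsilon\delta}\Big)$$

*constraints. If $\alpha=\bar\alpha$, the total number of Newton steps is $O(pm^5L^2\log^2(2pmL))$. The implied constants are absolute.*

**Proof.** Take any initial part of the run, with $N$ cutting iterations. By Lemma 11 and $-\log(1-\eta)\le2\eta$,

$$\sum\gamma\le4mL+2m\eta N.$$

Sum Lemma 12 over this part of the run. Lemmas 6 and 8 and the bound (10) give

$$-3\le(3+\log m)+mL+\frac92L-\frac32\eta N+\frac L2+\frac{\eta N}4.$$

Since $\log m\le L$ and $6\le9L$, we obtain

$$\tfrac54\eta N\le(m+15)L\le16mL.$$

Thus $N\le13mL/\eta$. Together with (10), this shows that the algorithm stops, and its output is an $\varepsilon$-solution by Lemma 1. Each cutting iteration adds at most $p$ constraints.

If $\alpha=\bar\alpha$, then Lemma 4 and $n\le2m+pN$ allow us to take $1/w_*=O(pm^4L\log(2m))$ in Theorem 10. The bracket in that theorem is then $O(mL\log(2pmL))$, and the bound on Newton steps follows. ■

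Each of the two modifications has its own role in the proof. The exponential in (4) arises from bounding the scaled objective over the whole cube. Reducing $\tau$ only at feasible points keeps it in $[-2,3]$ on $Q$. The weights (8) then give every batch the same share of the barrier, so the guaranteed progress per iteration does not decay as constraints accumulate.

## 6 A worst-case example

The factor $m^4$ in Theorem 13 reflects the actual behavior of the algorithm.

**Proposition 14** *Let $p=1$ and $0\le\alpha\le\bar\alpha$. For all sufficiently large $m$, there is an instance satisfying Assumptions 1–3, with $b=0$ and $\log(1/\delta)=O(\log^2m)$, on which Algorithm 1 generates $\Omega(m^4/\log m)$ constraints.*

**Proof.** Let $d=\lfloor3\log_2m\rfloor$ and take $\lfloor m/d\rfloor$ disjoint blocks of $d$ variables. Within a block, call the variables $z_1,\dots,z_d$, and let $z_{d+1}$ denote the constant $1$. For $l=1,\dots,d$, stage $l$ of the block consists of the $k_l=2^{l-1}$ constraints

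$$z_l\le\lambda_{l,i}\,z_{l+1},\qquad \lambda_{l,i}=\exp\Big(-1-\frac{20d(i-1)}{k_l}\Big),\qquad i=1,\dots,k_l.$$

The instance consists of the unit cube and these constraints, listed by block, then by stage, then by $i$. The oracle returns the first violated constraint.

All $\lambda_{l,i}$ are at least $\lambda=e^{-1-20d}$. Set $z_l=(\lambda/2)^{d+1-l}$ in each block, and set the remaining variables to $\frac12$. At this point every slack is at least $(\lambda/2)^d$, and every normal has length at most $2$. So we may take $\delta=\frac12(\lambda/2)^d$, and $\log(1/\delta)=O(d^2)$.

We prove by induction that the listed constraints are generated one after another. Their number is $\lfloor m/d\rfloor(2^d-1)=\Omega(m^4/\log m)$.

At the current approximate center put $\mu_i=r_iw_i$. Since $Ax=0$,

$$\sum_i\mu_i\frac{a_i}{s_i}=0.\tag{15}$$

A generated constraint of the current block has undergone at most $m^3$ updates (8), and at its $k$th update $n^+\ge k$. Its weight therefore lies between

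$$\eta(1-\alpha)(1-\eta)^{m^3}\ge0.8\eta\qquad\text{and}\qquad\eta+\eta\alpha(1+3\log m)\le4\eta.$$

By Lemma 1, its $\mu_i$ lies in $[0.6\eta,5\eta]$. The constraints of the cube have equal weights, so their $\mu_i$ differ by a factor of at most $\frac53$.

Suppose that $k<k_l$ constraints of stage $l$ have been generated. We must show that the next one is violated.

If $k=0$, the only constraint with a positive coefficient on $z_l$ is $z_l\le1$. The $z_l$ component of (15) then gives $z_l/(1-z_l)\ge\frac35$. Hence $z_l\ge\frac38>e^{-1}z_{l+1}$, as required.

If $k\ge1$, then $l\ge2$. Take the inner product of (15) with the vector that has entries $z_1,\dots,z_l$ in these coordinates and zeros elsewhere. Each constraint of an earlier stage of the block contributes $-\mu_i$, and so does each bound $z_j\ge0$ with $j\le l$.

For $j\le l$, the bound $z_j\le1$ contributes $\mu_iz_j/(1-z_j)\le\frac35\mu_i$, because $z_j\le e^{-1}$. The two bounds on $z_j$ thus contribute a nonpositive amount together. Keeping only stage $l-1$ among the earlier stages, and numbering the constraints of stage $l$ by $i$, we get

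$$\sum_{i=1}^k\frac{\mu_iz_l}{\lambda_{l,i}z_{l+1}-z_l}\ge0.6\eta k_{l-1}=0.3\eta k_l.$$

If the next constraint were satisfied, we would have $\lambda_{l,i}z_{l+1}/z_l-1\ge20d(k+1-i)/k_l$. The left side would then be at most

$$\frac{5\eta k_l}{20d}\sum_{j=1}^k\frac1j\le0.25\eta k_l,$$

since $1+\log k\le d$. This contradiction completes the induction. ■

For $\varepsilon=1$, Theorem 13 bounds the number of constraints on this instance by $O(m^4\log^2m)$. The exponent 4 is therefore exact for Algorithm 1.

## 7 Conclusions

For a semi-infinite linear program satisfying Assumptions 1–3, we weighted the barrier by age and reduced the gap only at feasible points. This replaces the exponential bound (4) by $O(pm^4\log\frac m{\varepsilon\delta})$ constraints, while every generated constraint is retained at full depth. With $\alpha=\bar\alpha$, the total number of Newton steps is polynomial as well.

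The results concern the weighted barrier and give no new bound for the barrier with a single parameter. The constant in $\eta$ has not been optimized, and we make no claim about practical performance. Proposition 14 applies only to the stated value of $\eta$. Whether a larger $\eta$, or another rule that ignores the geometry of the constraints, can lower the exponent of $m$ is left open.
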